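# Secure Databases: The Cost of Compromise by Median Queries

Claude

*Autonomous unpublished manuscript*

A user who may ask for the median of any k entries of a database can eventually deduce one of its entries. We determine how many queries this takes when the database holds n ≥ 2k distinct numbers and the queries are adaptive and may overlap freely. In the worst case the answer is Θ(log² k / log log k). The upper bound is achieved by a deterministic user. The lower bound holds for every n, even against a randomized user who need only succeed with probability greater than k^(−1/4) on each database of distinct natural numbers.

Key Words and Phrases: statistical database, compromise, median query, inference control, decision tree, lower bound

## 1. INTRODUCTION

A statistical database releases summaries of groups of records while trying to conceal each individual record. One defense is to answer only questions about groups of a fixed large size k, and to limit the number of questions. To set the limit, a designer must know how many questions a hostile user needs.

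Dobkin, Jones, and Lipton [4] posed this problem for averages and for medians. Medians look like the safer statistic, because their answers cannot simply be added and subtracted. On the other hand, a median is always somebody's exact value. The user only has to find out whose.

*Example.* Let k = 3, and suppose that all salaries are different. If the median salary of employees {1, 2, 3} is $50,000, and so is that of employees {3, 4, 5}, then employee 3 earns $50,000.

The same inference works for every k, so two answers can be enough to prove a compromise. The difficulty lies in finding the right queries, and a lower bound must account for this search.

Let M(n, k) be the number of median queries needed to guarantee that some entry is determined. It is shown in [4] that M(n, k) ≤ 3(k + 1)/2 + 2 for n ≥ k + 2. For sufficiently large databases, DeMillo, Dobkin, and Lipton [2] reduced this to O(√k), and Reiss [11] obtained an upper bound O(log² k) and a lower bound Ω(log k).¹ We know of no later improvement. Related work treats databases that may answer with an entry other than the median [1], noisy sums [3], and sorting with a device that reports which of k objects has a given rank [9].

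We show that neither log k nor log² k is the true order. For odd k and all n ≥ 2k,

  **M(n, k) = Θ(log² k / log log k),**

with constants independent of n. Randomization does not change this order. Since O(log k) averages suffice to compromise a database of the same size (Section 5), it follows that medians are strictly harder to exploit than averages in the worst case.

The lower bound, in Section 3, shows that the user must make Ω(log² k) comparisons among the answers he receives. A single new answer is worth only O(log log k) comparisons. The upper bound, in Section 4, shows that he can collect this full worth on any database. He predicts the outcomes of many comparisons from a table of earlier answers, and a wrong prediction is itself a step toward compromise.

Several tools are borrowed. The reduction to comparisons follows Moran, Snir, and Manber [10]. The probability estimate is of Littlewood–Offord type [5]. The splitting step is the familiar bisection of a necklace [7], and the table is in the spirit of the baby-step giant-step method [12].

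¹ The bounds of [2] and [11] are quoted from memory, as those chapters were not available to us. No proof below depends on them. We rederive the O(log² k) bound along the way and do not claim it as new.

## 2. BASIC CONCEPTS

Throughout, k = 2p − 1 is odd, logarithms are to base 2, and asymptotic notation refers to k → ∞, uniformly in n.

*Definition.* A *database* is a sequence x₁, …, xₙ of distinct natural numbers. A *query* is a k-element set Q ⊆ {1, …, n}. Its answer, med(Q), is the pth smallest of the entries xᵢ with i ∈ Q.

*Definition.* A *strategy* asks queries, each depending on the earlier answers, and then announces an index i and a value y. It is *correct* on a database if xᵢ = y. M(n, k) is the least t such that some deterministic strategy asks at most t queries and is correct on every database. A *randomized strategy* is a probability distribution on deterministic ones.

No entry is known in advance, and there is no restriction on overlap. For any real v,

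 med(Q) > v if and only if at least p entries of Q exceed v,  (1)

 sgn(med(Q) − v) = sgn ∑_{i∈Q} sgn(xᵢ − v).  (2)

We use the following standard results.

- *Ramsey's theorem.* If the s-element subsets of an infinite set are finitely colored, then some infinite subset has all its s-element subsets of one color.
- *Hoeffding's inequality* [8]. A binomial variable with m trials differs from its mean by at least z with probability at most 2 exp(−2z²/m).
- *Fair coins* [6, Ch. III]. A binomial variable with m fair trials takes any one value with probability O(m^(−1/2)). A simple random walk avoids its starting point during its first 2j steps with probability C(2j, j)/4^j ≥ 1/(2√j). The same quantity is the probability that it is at its starting point at time 2j.

## 3. LIMITS ON COMPROMISE: THE LOWER BOUND

**THEOREM 1.** *There is a constant c > 0 such that the following holds for all sufficiently large odd k and all n ≥ k. For every randomized strategy that asks at most c log² k / log log k queries, there is a database on which it is correct with probability at most k^(−1/4).*

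We first remove the numerical values from the problem. A *comparison tree* is a ternary tree. Each internal node carries two queries Q, Q′ and branches on sgn(med(Q) − med(Q′)). Each leaf carries an index i and a query Q, and announces that xᵢ = med(Q).

**LEMMA 1.** *Suppose that a randomized strategy with t ≥ 2 queries is correct with probability at least ε > 0 on every database. Then some comparison tree of depth at most t⌈log t⌉ is correct with probability at least ε/2 when the entries are in uniformly random order.*

PROOF. We may assume that the strategy asks exactly t queries and is defined on all sequences of answers. A *record* is a tuple τ = (Q₁, y₁, …, Q_t, y_t, i, j) in which y_j is the first occurrence of its value. Let P(τ) be the probability that the strategy, given the answers y₁, …, y_t, asks Q₁, …, Q_t and announces xᵢ = y_j.

Call two records *similar* if they have the same queries, the same i and j, and the same order relations among their answers. There are finitely many similarity classes. A record is determined by its class and its set of answers.

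Fix η > 0. Color each set of at most t natural numbers by the list of values ⌊P(τ)/η⌋, over the records having that set of answers. Ramsey's theorem gives an infinite set H such that similar records with answers in H have values of P within η of each other.

Define a new strategy that runs the old one on substitute answers. The substitutes are taken from the first 2^t − 1 elements of H and preserve order and equality. This can be done on line, by giving each new answer the position midway between its two neighbors, with sentinels at positions 0 and 2^t. If the old strategy announces the jth substitute as the value of xᵢ, the new one announces xᵢ = med(Q_j). Otherwise it makes an arbitrary announcement of this form. Its behavior depends only on the order of the answers.

Fix an ordering of the entries. Take n consecutive blocks of K elements of H, and draw the rth smallest entry uniformly from the rth block. Entries that have not been returned as answers remain uniform in their blocks. Hence the old strategy correctly announces a value other than an answer with probability at most 1/K. On some database with this ordering and with entries in H, it therefore correctly announces one of its answers with probability at least ε − 1/K.

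This probability is a sum of terms P(τ), at most one from each similarity class. The success probability of the new strategy is at least the corresponding sum over similar records. For small η and large K, the new strategy thus succeeds with probability at least ε/2 on every ordering.

Average over the orderings and fix the random choices. Finally, place each answer among its predecessors by binary search, using at most ⌈log t⌉ comparisons. □

We analyze comparison trees on independent entries xᵢ, uniform on [0, 1]. Put

 q = k^(−2/5), m = ⌈k^(1/16)⌉, Λ = ⌈m^(3/5)⌉.

Call an entry *central* if it lies in the interval ((1 − q)/2, (1 + q)/2). Define a rounded database y by replacing the entries below this interval by 0, replacing those above it by 1, and rescaling the interval linearly onto (0, 1).

Let u be uniform on (0, 1) and independent of y. Almost surely u and the central entries are all distinct. To *plant* at i is to replace yᵢ by u. We write y⁽ⁱ⁾ for the result.

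Consider a node with queries Q, Q′. Let c₁ < ⋯ < c_s be the central values of y in Q. Put c_r = 0 for r ≤ 0 and c_r = 1 for r > s. Define c′_r in the same way for Q′. The two rounded medians are c_a and c′_b, where

 a = p − (number of zeros in Q), b = p − (number of zeros in Q′).

Suppose we plant at an index i with yᵢ = 1. If i ∈ Q, then c_a is replaced by c_a⁺, the median of c_{a−1}, u, c_a. The same holds for Q′. The outcome at the node therefore depends on i only through its *type* (1[i ∈ Q], 1[i ∈ Q′]).

These formulas define an outcome f_π(a, b) ∈ {−1, 0, 1} for each type π and each (a, b) ∈ ℤ². The function f_π depends only on u and the central entries. Given types π ≠ σ, call (a, b) *sensitive* if f_π(a, b) ≠ f_σ(a, b).

List the central entries of the symmetric difference Q △ Q′ in increasing order. Form a walk that steps +1 at an entry of Q and −1 at an entry of Q′. Call the node *regular* if no stretch of at most 2Λ + 2 steps visits one level more than m^(2/5) times.

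**LEMMA 2.** *A fixed node is regular except with probability exp(−k^Ω(1)). At a regular node, among any Λ consecutive lattice points on a line of direction σ − π, at most 2m^(2/5) + 5 are sensitive.*

PROOF. Use the unrounded entries to form the walk on all of Q △ Q′. Since |Q ∖ Q′| = |Q′ ∖ Q|, this is a simple random walk of length at most 2k conditioned to end at 0. The conditioning event has probability at least 1/(2k + 1). The central entries form a segment of this walk.

In an unconditioned walk, the successive return times to a level are independent. Each exceeds 2Λ + 2 with probability at least 1/(2√(Λ + 1)). Taking a union bound over the time of the first visit, the probability of irregularity is at most

 (2k + 1)² (1 − 1/(2√(Λ + 1)))^(m^(2/5) − 1) = exp(−Ω(m^(1/10))).

For the second assertion we use c_{a−1} ≤ c_a⁺ ≤ c_a. There are three cases.

(1) *The types differ in one coordinate*, say the first. Along the line the second median is a constant γ. Sensitivity implies sgn(c_{a−1} − γ) ≠ sgn(c_a − γ). By monotonicity this happens at most twice.

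(2) *The types are (1, 0) and (0, 1).* Both outcomes lie between sgn(c_{a−1} − c′_b) and sgn(c_a − c′_{b−1}). These are consecutive terms of the nondecreasing sequence sgn(c_{a+j} − c′_{b−1−j}), j ∈ ℤ. Again at most two points of the line are sensitive.

(3) *The types are (0, 0) and (1, 1).* Here a − b is constant along the line. Put J = [c_{a−1}, c_a] and J′ = [c′_{b−1}, c′_b].

Suppose first that sgn(c_{a−1} − c′_{b−1}) = sgn(c_a − c′_b). Planting can then alter the outcome only by making both medians equal to u. This requires u ∈ J, which holds for only one a.

Otherwise one of J, J′ properly contains the other. If the inner interval is a single point, that point is 0 or 1 and is an endpoint of the nondegenerate outer interval. This accounts for at most four points of the line.

In the remaining case, an endpoint z of the inner interval is interior to the outer one. Thus z is a central entry of Q △ Q′. It determines the outer interval, and hence the point of the line. Inside J ∩ J′ the walk is at level a − b, so its step at z enters or leaves that level.

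For Λ consecutive points of the line, the range spanned by these entries z contains at most Λ + 1 central entries of Q and at most Λ + 1 of Q′. It therefore covers at most 2Λ + 2 steps. By regularity there are at most 2m^(2/5) such entries z. □

**LEMMA 3.** *There is a constant c′ > 0 such that every comparison tree of depth D ≤ c′ log² k is correct with probability o(k^(−1/4)) on a uniformly random ordering.*

PROOF. The tree mentions at most 2·3^D queries. By Hoeffding's inequality, each has a noncentral median with probability at most 2 exp(−k^(1/5)/2). So, except with probability o(1/k), all these medians are central. In that case x and y reach the same leaf, and a correct announcement names a central entry.

Let out(y) be the index announced on y. It suffices to bound the probability β that this index is central in y. Define

 Z = |{i : yᵢ = 1 and out(y⁽ⁱ⁾) = i}|.

Since y⁽ⁱ⁾ is independent of yᵢ, and has the law of y conditioned on i being central,

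 β = q ∑ᵢ Pr[out(y⁽ⁱ⁾) = i] = (2q/(1 − q)) E[Z] ≤ 3q E[Z].  (3)

The indices counted by Z lead to different leaves, so Z ≤ 3^D. Put

 d = ⌊(log₁₂ k)/16⌋, Z₀ = 12^d (8mD + dm + 2) = O(k^(1/8) log² k).

We shall show that Pr[Z ≥ Z₀] ≤ 3^(−D).

*A large value of Z produces d forks.* Suppose Z ≥ Z₀. Start at the root with the set of indices counted by Z. At each node, send index i to the child chosen by y⁽ⁱ⁾, and follow a child that receives the most indices.

If the other two children together receive fewer than 8m indices, keep all the indices sent to the chosen child. Otherwise call the node a *fork*. At a fork, some other child receives at least m indices of a single type σ. The chosen child receives at least 1/12 of the current indices with a single type π, and we keep only these. Since the two types have different outcomes, π ≠ σ and the node's point (a, b) is sensitive for them.

As long as at most d forks have been passed, at least Z/12^d − 8mD ≥ dm + 2 indices remain. A leaf receives at most one index, so we must pass d forks. Let their types be (π₁, σ₁), …, (π_d, σ_d). Define

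 C_j = {i : i has type π_l at fork l for every l ≤ j},

 B_j = {i ∈ C_{j−1} : i has type σ_j at fork j},

where C₀ = {1, …, n}. Then

 |C_d| ≥ dm, and |B_j| ≥ m for every j.  (4)

Call a choice of d nodes along a path, together with such pairs of types, a *pattern* if it satisfies (4). This condition does not involve the database. There are at most 3^D 2^D 16^d patterns. We have shown that if Z ≥ Z₀, then all d nodes of some pattern are sensitive.

*A fixed pattern is rarely sensitive.* The sets B₁, …, B_d, C_d are disjoint. For each j, form a group of m couples, each consisting of one index of B_j and one index of C_d. Use no index twice.

Call a couple *mixed* if its two entries in y are 0 and 1, in either order. Condition on u, on which couples are mixed, and on all entries outside the mixed couples. The orientations of the mixed couples are then independent fair coins, and the central entries are fixed. Except with probability exp(−k^Ω(1)), all d nodes are regular and every group has at least m/3 mixed couples. Assume that this holds.

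Reveal the orientations one group at a time, in the order 1, …, d. Both members of a couple in a group later than j have type π_j at node j. Its orientation therefore has no effect at that node.

Let Y_j count the mixed couples of group j whose zero lies in B_j. Given the earlier groups, the point (a, b) at node j equals a fixed point minus Y_j(σ_j − π_j). The variable Y_j is binomial, with between m/3 and m fair trials.

Except with probability exp(−Ω(m^(1/5))), Y_j lies in a fixed window of Λ consecutive integers. It takes each value with probability O(m^(−1/2)). By Lemma 2, node j is sensitive with conditional probability O(m^(−1/10)), which is at most m^(−1/11) for large k. This event is decided once group j has been revealed. Multiplying these probabilities and summing over patterns gives

 Pr[Z ≥ Z₀] ≤ 6^D 16^d (m^(−d/11) + exp(−k^Ω(1))).

Since m^(d/11) = 2^Ω(log² k), the right side is at most 3^(−D) when c′ is small enough. Hence E[Z] ≤ Z₀ + 1, and (3) gives β = O(k^(−11/40) log² k) = o(k^(−1/4)). □

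PROOF OF THEOREM 1. Let t = ⌊c log² k / log log k⌋. For large k we have t⌈log t⌉ ≤ 3c log² k. Take c = c′/3. A strategy that is correct with probability above k^(−1/4) on every database would, by Lemma 1, give a tree contradicting Lemma 3. □

## 4. A METHOD OF COMPROMISE: THE UPPER BOUND

**THEOREM 2.** *For odd k and n ≥ 2k, a deterministic strategy determines an entry of every database with O(log² k / log log k) queries.*

The user will maintain two groups of entries that are interchangeable in one query but not in another, and will make these groups smaller and smaller.

*Definition.* A *swap* X is a set of ordered pairs (i, j) of indices, with no index used twice. Its size |X| is the number of pairs. A query B *admits* X if it contains every such i and no such j. In that case B + X is the query obtained by replacing each i by its partner j. We also write + for the union of swaps that share no index. Put

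 δ_B(X) = sgn(med(B + X) − med(B)).

*Definition.* A *frame* consists of a query A, a single pair e admitted by A, and a known number θ with med(A) ≤ θ < med(A + e). A *swap of the frame* is a swap admitted by A that uses no index of e. Its *weight* is

 w(X) = ∑_{(i,j)∈X} (1[x_j > θ] − 1[xᵢ > θ]).

It is *balanced* if w(X) = 0.

By (1), A has exactly p − 1 entries above θ, and A + e has exactly p. Thus

 w(X) > 0 ⇔ med(A + X) > θ,  w(X) ≥ 0 ⇔ med(A + e + X) > θ.  (5)

So two queries reveal the sign of a weight.

Each pair has weight −1, 0, or 1. Hence, if w(X)·w(X + Y) ≤ 0, binary search over the prefixes of Y finds Y′ ⊆ Y with X + Y′ balanced. This takes O(log k) queries, and we call it *slow balancing*.

*Definition.* Let B admit a swap X of the frame. We say that X is *exposed* at B if δ_B(X) ≠ sgn w(X), and *quiet* at B if δ_B(X) = w(X) = 0. A *lead* is a frame together with a balanced swap T and a query B at which T is exposed. A *conflict* is a swap T together with two queries B, B′ such that δ_B(T) ≠ δ_{B′}(T). The size of a lead or conflict is |T|.

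A balanced swap admitted by B is either quiet or exposed there. By (2), with v = med(B),

 δ_B(X) = sgn ∑_{(i,j)∈X} (sgn(x_j − v) − sgn(xᵢ − v)).

Therefore a disjoint union of swaps quiet at B is quiet at B. In particular, *if a balanced swap exposed at B is divided into balanced parts, one of the parts is exposed at B.*

**LEMMA 4.** *Each of the following takes O(log k) queries.*

(a) *From a conflict, obtain a lead of the same size.*

(b) *If n ≥ 2k, obtain a lead or determine an entry, starting with no information.*

(c) *Given sub-swaps X, X′ of one swap of a frame, with X quiet at B and X′ exposed at B, obtain a lead of size |X △ X′|.*

(d) *From a lead of size at most 5, determine an entry.*

PROOF. Call e = (i, j) *upward* if xᵢ < x_j. An upward pair never lowers a median. We also need the following observation.

(∗) *Suppose S and S′ admit e, med(S) < med(S + e), and med(S) ≤ med(S′) ≤ med(S + e). Then med(S′) < med(S′ + e).*

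Indeed, (1) gives xᵢ ≤ med(S) and med(S + e) ≤ x_j. Since j ∉ S′, we get xᵢ ≤ med(S′) < x_j. So S′ + e has p entries above med(S′).

Below, a, a′, b, b′ denote the medians of A, A + e, A + T, A + e + T, respectively.

(a) Join the two queries of the conflict by a path of at most k single replacements, with every query on the path admitting T. Binary search finds neighbors A and A + e at which δ(T) differs. At least one median changes between these neighbors, which shows the direction of e. Name the neighbors so that e is upward.

Since sgn(b − a) ≠ sgn(b′ − a′), one of [a, a′] and [b, b′] properly contains the other. By (∗), the inner interval is not a single point. Hence θ = max(a, b) is less than both a′ and b′. Then (A, e, θ) is a frame, and T is balanced by (1). Also T is exposed at A or at A + e.

(b) Within {1, …, 2k}, move from {1, …, k} to its complement by k single replacements. Compare the median of each set with that of its complement. There is never a tie, and the outcome is reversed at the end of the path.

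Binary search finds neighbors A and A + e, with e = (i, j), such that A has a smaller median than its complement and A + e has a larger one. Let T replace A ∖ {i} by the k − 1 indices of {1, …, 2k} outside A ∪ {j}. The two complements are A + e + T and A + T, so a < b′ and b < a′.

These inequalities force e to be upward. They also show that [a, a′] and [b, b′] are not both single points, and by (∗) neither is. As in (a), θ = max(a, b) gives a frame in which T is balanced. If a ≠ b, we have a lead. If a = b, then xᵢ = a, because A and A + T share only the index i.

(c) Let Y consist of the pairs of X′ ∖ X and the reversed pairs of X ∖ X′. Since X is quiet, (A + X, e, θ) is a frame, w(Y) = w(X′), and δ_{B+X}(Y) = δ_B(X′). Thus Y is exposed at B + X.

If w(Y) = 0, this is a lead. If w(Y) > 0, then δ_{A+X}(Y) = 1 by (5). If w(Y) < 0, then δ_{A+X+e}(Y) = −1. In either case we have a conflict with B + X, and we apply (a).

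(d) Find the weight of each pair. There are equally many pairs of weights 1 and −1. Match them, and exchange the inserted indices within each match. This leaves A + T and B + T unchanged and makes every pair balanced. One of these pairs is exposed at B, so we may assume that T = {(i, j)}.

If δ_A(T) = 0, then A and B give a conflict, and we apply (a). So we may also assume that a ≠ b or a′ ≠ b′.

The numbers a and b are the largest entries not exceeding θ in A and A + T. Hence a > b implies xᵢ = a, and b > a implies x_j = b. Similarly, a′ and b′ are the smallest entries exceeding θ in A + e and A + e + T. Hence a′ < b′ implies xᵢ = a′, and b′ < a′ implies x_j = b′. □

**LEMMA 5.** *Let D be a swap of a frame and let g ≥ 1 be an integer. With O(log(2 + |D|/g)) queries we can write D = D₁ + G + D₂, where*

 |G| ≤ g, |D₁|, |D₂| ≤ |D|/2 + 2g, w(D₁)w(D₂) ≥ 0.

*If g = 1, then G is empty.*

PROOF. Assume D is nonempty, and cut it into 2r blocks of size at most g, where r = ⌈|D|/(2g)⌉. Move from the union of the first r blocks to its complement by alternately removing and adding a block. Every set S on this path, and its complement, has size at most (r + 1)g ≤ |D|/2 + 2g.

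If we ever find w(S)w(D ∖ S) ≥ 0, we stop, with G empty. Otherwise the two signs are strictly opposite at every set we examine, and they are interchanged between the two ends of the path. Binary search finds neighbors D₁ and D₁ + G whose weights have strictly opposite signs. The remainder D₂ then has the same sign as D₁. This case requires |w(G)| ≥ 2, so it cannot occur when g = 1. □

With g = 1, Lemma 5 divides a balanced swap into two balanced parts. Keeping an exposed part and repeating, we reduce a lead of size s to one of size at most 5 in O(log² s) queries. Together with Lemma 4, this gives the bound O(log² k).

To improve on it we must balance faster than binary search. From now on k is large, and

 N = ⌈log k⌉, ℓ = ⌊(log N)/10⌋, L = 2^ℓ, λ = ⌈N^(4/5)⌉, μ = ⌈N^(1/2)⌉.

We fix a frame. All swaps below are sub-swaps of a single swap of that frame.

*Ladders.* Let w(P) > 0. Starting with R = P, repeatedly divide R into two halves of nearly equal size.

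- If one half has weight at most 0, discard it and let R be the other half.
- Otherwise, take the half H with the smaller value of med(A + H) as the next *rung* Eᵢ, breaking ties arbitrarily. Call the other half Rᵢ, and let R = Rᵢ.

When R is a single pair, make it the last rung E_r. This takes O(N) queries and gives r ≤ N + 1 disjoint rungs, the *ladder* on P. If w(P) = 0, the ladder is empty.

Write E_{≥i} and E_{>i} for the corresponding unions of rungs. Every rung has positive weight, w(E_r) = 1, and w(E_{≥1}) ≥ w(P). For i < r,

 w(E_{>i}) ≥ w(Rᵢ), med(A + Eᵢ) ≤ med(A + Rᵢ).  (6)

A *position* is a pair (X, i), with 1 ≤ i ≤ r + 1, such that X ∩ P is a union of rungs preceding Eᵢ. Its *deficit* is −w(X). It is *feasible* if

 w(X) ≤ 0 ≤ w(X + E_{≥i}).

If (X, i) is feasible, i ≤ r, and w(X + Eᵢ) ≤ 0, then clearly (X + Eᵢ, i + 1) is feasible. The other case is covered by the following rule.

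(†) *If (X, i) is feasible, i ≤ r, and w(X + Eᵢ) > 0, then either (X, i + 1) is feasible or we have a conflict of size at most |P|.*

To see this, suppose w(X + E_{>i}) < 0. Then i < r, since w(E_r) = 1. By (5) and (6),

 med(A + X + Rᵢ) ≤ θ < med(A + X + Eᵢ).

So the swap that undoes Eᵢ and performs Rᵢ lowers the median of A + X + Eᵢ. By (6), it does not lower the median of A + Eᵢ. This is the required conflict.

**LEMMA 6.** *From a feasible position with deficit d > 0, O(log N) queries give either a feasible position with deficit less than d/2, obtained by adding rungs, or a conflict of size at most |P|.*

PROOF. Let the position be (X, i). We stop if an application of (†) gives a conflict.

By binary search, find the largest j ≥ i for which (X, j) is feasible. Then j ≤ r and w(E_{>j}) < d. By (†), w(X + E_j) ≤ 0.

Next find the largest h ≥ j for which X′ = X + E_j + ⋯ + E_h has weight at most 0. The position (X′, h + 1) is feasible. Let d′ be its deficit. If d′ > 0, then h < r and w(E_{h+1}) > d′, and (†) gives w(E_{>h+1}) ≥ d′. Consequently

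 2d′ < w(E_{>h}) ≤ w(E_{>j}) < d. □

To *calibrate* a ladder, divide its rungs into consecutive groups of ℓ, the last group possibly shorter. Then ask for med(A + V) for every union V of rungs within one group. This takes O(LN) queries. The next lemma uses these answers to process a whole group at constant cost.

**LEMMA 7.** *Suppose that the ladder on F is calibrated and that (X, 1) is feasible for it. With O(N/ℓ) queries we can find one of the following:*

(a) *U ⊆ F such that X + U is balanced;*

(b) *disjoint U, V ⊆ F such that X + U is exposed at A + V;*

(c) *a conflict of size at most |F|.*

PROOF. Process the groups in order, maintaining a feasible position. Let Y be the current swap and Γ the union of the next group. Ask the single query A + Y + Γ. For every union V of rungs in this group, we now know

 δ_{A+(Γ∖V)}(Y + V) = sgn(med(A + Y + Γ) − med(A + (Γ ∖ V))),

since the last median is in the table. Use this number as a prediction of sgn w(Y + V).

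Go through the rungs of the group in order, adding each one if the predicted sign after adding it is at most 0. This needs no queries. Then test whether the position reached at the end of the group is feasible, which takes O(1) queries. If it is, go on to the next group.

If it is not, find the true signs of the at most ℓ swaps whose signs were predicted. A wrong prediction means precisely that Y + V is exposed at A + (Γ ∖ V), which gives (b). If all the predictions were right, the first loss of feasibility gives (c), by (†).

A feasible position after the last rung is balanced, which gives (a). The total cost is O(N/ℓ + ℓ) = O(N/ℓ). □

Ladders, (†), and Lemmas 6 and 7 have mirror images for swaps of negative weight. These are obtained by reversing every inequality between weights and every inequality between medians. We can now prove the main step.

**LEMMA 8.** *From a lead of size m ≥ 2^(3λ), O(λN/ℓ) queries give a lead of size at most m·2^(−λ).*

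PROOF. Let T₀ be the swap of the given lead, exposed at B₀. Put g = ⌊m·2^(−2λ)⌋, and call a swap *small* if its size is at most m·2^(−λ). In particular, swaps of size at most 3Lg are small. By Lemma 4, we are finished as soon as we obtain any of the following:

- a small lead;
- a small conflict;
- a quiet swap and an exposed swap, at the same query, whose symmetric difference is small.

We describe the procedure until one of these occurs. It keeps the frame fixed and maintains three things.

1. A balanced swap T ⊆ T₀, exposed at a query B.
2. Four *stocks*, which are sub-swaps of T₀ of size at most Lg, disjoint from T and from each other. Two are designated positive and two negative. Each has a calibrated ladder of the appropriate sign.
3. The condition that B is either B₀, or A + V for some V ⊆ T₀ ∖ T that meets at most one stock.

Initially T = T₀, B = B₀, and the stocks are empty. The third condition ensures that B admits T and at least one stock of each sign. The procedure works in rounds, as follows.

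*Preparing a round.* Apply Lemma 5 to T, and recursively to both pieces D₁ and D₂, for ℓ levels. This divides T into L *leaves*, each of size at most |T|/L + 4g, and L − 1 *separators* G, each of size at most g. Find the signs of all their weights.

Write z₊ = max(z, 0) and z₋ = max(−z, 0). At each division w(D₁)w(D₂) ≥ 0, so

 w(D₁)₋ + w(D₂)₋ = (w(D) − w(G))₋ ≤ w(D)₋ + w(G)₊.

Let C be the union of the leaves of weight at most 0. Since w(T) = 0, the inequality shows that −w(C) is at most the total weight of the positive separators. Slow balancing therefore finds a part P of those separators such that C + P is balanced.

In the same way, balance the positive leaves with a part of the negative separators. What remains of T is balanced and small.

One of these three parts is exposed at B. Make it the new T. If it is small, we are finished. Otherwise, by symmetry, assume that T = C + P, where |P| ≤ Lg. Build the ladder on P, and record the present B as B*. Let F₁, F₂ be the positive stocks.

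*Testing a union D of leaves of C.* Choose a positive stock F admitted by the current B. Since −w(P) = w(C) ≤ w(D) ≤ 0, the position (D, 1) is feasible for the ladder on P. Apply Lemma 6 μ times, stopping early if the deficit becomes zero. Let X be the resulting swap.

If (X, 1) is not feasible for the ladder on F, abandon the round and *restock*, as described below. Otherwise apply Lemma 7 to F. If it returns a balanced swap, check whether that swap is quiet or exposed at B.

Any conflict found here is small. So a completed test supplies U ⊆ P + F with one of two properties:

- D + U is quiet at B;
- D + U is exposed, either at B or at a new query A + V with V ⊆ F.

A test costs O(μ log N + N/ℓ) = O(N/ℓ) queries.

*Searching the leaves.* We maintain a union D of leaves of C, and a swap U ⊆ P + F₁ + F₂, such that D + U is exposed at B. Initially D = C and U = P.

While D has more than one leaf, divide its leaves as evenly as possible into D₁ and D₂, and test them in turn. As soon as a test returns an exposed swap, adopt that swap and its query as the new D + U and B.

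Suppose instead that the tests return swaps D₁ + U₁ and D₂ + U₂, both quiet at B. We claim that we are then finished. Since w(P) ≥ −w(D₁) − w(D₂), two slow balancings give disjoint P₁, P₂ ⊆ P such that D₁ + P₁ and D₂ + P₂ are balanced. Both lie in T, so B admits them.

- If some Dᵢ + Pᵢ is exposed at B, pair it with the quiet swap Dᵢ + Uᵢ.
- Otherwise D + P₁ + P₂ is quiet at B. Pair it with the exposed swap D + U.

In either case the symmetric difference lies in P + F₁ + F₂ and is small. This proves the claim.

We may therefore assume that the search reaches a single leaf D, after at most 2ℓ tests. Slowly balance D with some P₁ ⊆ P. If D + P₁ is quiet at B, pair it with D + U, and we are finished. Otherwise set T = D + P₁. This *completes* the round and preserves the three conditions. The new T has size at most

 |T|/L + (L + 4)g ≤ 2|T|/L,

where |T| is the size at the start of the round. The inequality holds because that size exceeds 2^λ g.

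*Restocking.* Suppose that the test of D was abandoned. Let W be the total weight of the rungs of F. The successive deficits d₀, …, d_μ satisfy d_j > 2d_{j+1} and d_μ ≥ W + 1.

Let K₁, K₂ ⊆ P be the disjoint swaps added by the first two applications of Lemma 6. Their weights are d₀ − d₁ and d₁ − d₂. Both exceed d₂, and d₂ ≥ 2^(μ−2)(W + 1).

Since w(K₁) ≤ d₀ = −w(D), slow balancing gives D′ ⊆ D such that K₁ + D′ is balanced. This divides T = C + P into two balanced parts, one containing K₁ and the other containing K₂.

One of these parts is exposed at B*. Make it the new T, and reset B to B*. Replace the stock F by the swap Kᵢ that lies in the other part, and build and calibrate its ladder. The new stock comes from the old T, so B* admits it and it is disjoint from the other stocks. The three conditions are preserved, and the quantity W + 1 for this stock has grown by a factor of at least 2^(μ−2).

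*The cost.* Preparing a round takes O(Lλ + N) = O(N) queries, because each use of Lemma 5 has |D|/g ≤ 2^(2λ+1). The tests take O(ℓ·N/ℓ) = O(N) queries, and there are only O(1) further slow balancings. So a round costs O(N), apart from calibration.

Every completed round shrinks T by a factor of at least 2^(ℓ−1), and T never grows. Hence there are O(λ/ℓ) completed rounds.

No weight exceeds k, so each of the four stocks is replaced O(N/μ) times. Each replacement, together with its abandoned round, costs O(LN). The total is

 O(λN/ℓ + LN²/μ) = O(λN/ℓ + N^(8/5)) = O(λN/ℓ). □

PROOF OF THEOREM 2. Use Lemma 4(b) to determine an entry or to obtain a lead, whose size is at most k. Apply Lemma 8 until the size is less than 2^(3λ). At most N/λ applications are needed, and together they cost O(N²/ℓ).

Then use Lemma 5 with g = 1 to reduce the size to at most 5, at cost O(λ²) = O(N^(8/5)). Finish with Lemma 4(d). The total is O(N²/ℓ) = O(log² k / log log k). □

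**COROLLARY.** *For odd k and n ≥ 2k, M(n, k) = Θ(log² k / log log k). The same order holds for randomized strategies required to be correct on every database with any fixed positive probability.*

## 5. CONCLUSIONS

We have found the order of the number of median queries needed to compromise a database of at least 2k distinct entries.

For comparison, 2⌊log k⌋ + 3 sums of k entries suffice when n ≥ 2k, by an elementary doubling argument for which we claim no novelty. Take an index i and disjoint sets P_j of size 2^j, for 0 ≤ j ≤ ⌊log k⌋, none containing i. Two queries with common padding give the difference between the sums over P_j and over {i} ∪ P₀ ∪ ⋯ ∪ P_{j−1}. Inductively, the sum over P_j is 2^j xᵢ plus a known number. One more query, assembled from the binary expansion of k, determines xᵢ.

Releasing medians in place of averages thus raises the worst-case cost of compromise by a factor of order at least log k / log log k. The cost nevertheless remains polylogarithmic in k, so large query sets alone give little protection.

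Three questions remain.

1. Theorem 2 needs n ≥ 2k. We have not determined M(n, k) in the range k + 2 ≤ n < 2k.
2. Theorem 1 allows the entries to be arbitrarily large, which lets the database hide everything about its answers except their order. A user who knows the distribution of the values learns more from each answer, and the cost of compromise for him may be smaller.
3. We have made no attempt to optimize constants, and we do not know whether M(2k, k) log log k / log² k tends to a limit.
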